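\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ECE}{\operatorname{ECE}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\flt}{\mathrm{flat}}
\title{Noisy-Label Calibration from Anonymous Vote Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annotator-specific noise correction needs to know who gave each label, but often only the number of positive votes is kept. We determine what such counts reveal about the clean-label calibration of a binary predictor. Suppose that $K$ conditionally independent annotators have unknown, possibly different, error probabilities of at most $\eta<1/2$. Calibration is then generically unidentified for every $K$, and we describe its identified set explicitly. The ambiguity is nevertheless small. If the prediction carries any information about the label, the minimax population error, both for evaluating expected calibration error (ECE) and for recalibration, is exactly $1/(1+T_K(2/\eta-3))$, where $T_K$ is the Chebyshev polynomial. For three annotators and $\eta=0.2$ this is $1/1352$, whereas majority voting can be biased by $0.104$. With an uninformative prediction, the exponential rate of decay in $K$ is exactly halved. Finally, we determine the finite-sample minimax error jointly in $K$, $\eta$, and the sample size, up to constant factors in the exponent.
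\end{abstract}

\section{Introduction}

Checking whether predicted probabilities match outcome frequencies requires outcomes, and in many applications only imperfect annotations of them exist. \citet{hanada} showed that the clean-label ECE can still be recovered. Two conditionally independent annotators suffice, provided the predictor's score splits the examples into two groups with different class proportions. Three annotators suffice without the score. Their estimator inverts a separate noise channel for each annotator, so it needs a record of who said what.

That record may not exist. A panel may vote by secret ballot, names may be removed for privacy, or a dataset may store only a soft label such as ``three of five.'' The two baselines of \citet{hanada}, soft voting and majority voting, use only this count, and both are biased. We ask whether the fault lies with those baselines or with the data: \emph{how accurately can any method evaluate and repair calibration from scores and vote counts alone?}

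The question turns out to concern real-rooted polynomials. Given the true label, the law of the count corresponds to a polynomial whose roots are the annotators' mean votes. As the score varies, the observed polynomial moves along the line joining the two class polynomials. The competing explanations of the data are the other real-rooted points on that line. Section~\ref{sec:id} finds these points, Section~\ref{sec:worst} finds how far apart they can be, and Section~\ref{sec:finite} treats a line that is known only through a sample.

Write $\delta=1-2\eta$ for the annotators' guaranteed margin. The paper makes three contributions.
\begin{enumerate}
\item \textbf{Identification.} We give the sharp identified set of the calibration curve (Theorem~\ref{thm:id}). For generic channels, no number of anonymous annotators identifies it (Corollary~\ref{cor:id}).
\item \textbf{Exact worst-case error.} We compute the irreducible error for every $K$ and $\eta$ (Theorem~\ref{thm:exact}). As the target error $\epsilon$ and then $\delta$ tend to zero, it takes asymptotically $\log(1/\epsilon)/\sqrt{8\delta}$ annotators to reach $\epsilon$. An uninformative score requires twice as many (Theorem~\ref{thm:flat}), and majority voting requires $2\log(1/\epsilon)/\delta^2$.
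\item \textbf{Finite samples.} We prove upper and lower bounds that match up to constants in the exponent (Theorem~\ref{thm:finite}). A fixed small error becomes attainable at $K\asymp\delta^{-1/2}$, and attainable with polynomially many examples at $K\asymp\delta^{-1}$. In between, the sample complexity is $(1/\delta)^{\Theta(1/(K\delta))}$.
\end{enumerate}

\paragraph{Related work.}
The closest work is \citet{hanada}, whose annotation model we keep. Its identification results descend from \citet{hui}, \citet{dawid}, and \citet{allman}, which all use individual responses. Counts are classically analyzed by assuming identical annotators, and a mixture of two binomials is then identified for $K\ge3$ \citep{teicher}. \citet{henry} showed that a variable which shifts only the weights of a two-component mixture identifies it up to two scalars. That is the first step of Theorem~\ref{thm:id}; our contribution is to find which scalars are compatible with independent votes. \citet{chen} bound prevalence using assumed bounds on the class-conditional means of summaries such as the count, and \citet{singer} study the calibration of the aggregators themselves. We know of no earlier sharp bounds or minimax rates for heterogeneous anonymous annotators.

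Several tools are borrowed. The correspondence between Bernoulli sums and real-rooted polynomials is classical \citep{pitman}, as are the extremal properties of rational Chebyshev functions \citep{borwein}. The finite-sample upper bound uses the barrier method of \citet{bss}, in the polynomial form of \citet{mss}, together with M.~Riesz's argument on root gaps \citep{stoyanoff} and the idea of separating roots by differential operators \citep{nuij}. The lower bound matches moments of Bernoulli sums, as in \citet{daskalakis}.

\section{Preliminaries}

\paragraph{Notation.}
The Chebyshev polynomial is defined by $T_k(\cosh x)=\cosh kx$. A polynomial is \emph{rooted in} an interval if all its roots are real and belong to that interval. Roots are counted with multiplicity, and $\partial$ denotes differentiation.

\subsection{Calibration of a binary predictor}
A fixed predictor $f$ assigns the score $Z\coloneqq f(X)\in[0,1]$ to an example with true label $Y\in\{0,1\}$. Its calibration curve is $m(z)\coloneqq\E[Y\mid Z=z]$, and $\ECE(f)\coloneqq\E|m(Z)-Z|$. Let $\mu\coloneqq\E Y$. We call the score \emph{flat} if $m(Z)$ is almost surely constant, and \emph{informative} otherwise. By Jensen's inequality, every recalibration map $g:[0,1]\to[0,1]$ satisfies
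\begin{equation}
 |\E g(Z)-\mu|\le\ECE(g\circ f)\le\E|g(Z)-m(Z)|.\label{eq:recal}
\end{equation}

\subsection{Anonymous-annotator setting}
Each example receives annotations $A_1,\dots,A_K\in\{0,1\}$.

\begin{assumption}[Independent class-conditional noise]\label{as:noise}
Given $(Y,Z)$, the annotations are independent, and $P(A_j=1\mid Y,Z)=a_j+(b_j-a_j)Y$ for unknown $a_j,b_j\in[0,1]$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For a given $\eta\in(0,1/2)$, every annotator has $a_j\le\eta$ and $1-b_j\le\eta$. We set $\delta\coloneqq1-2\eta$.
\end{assumption}

Assumption~\ref{as:noise} combines the two assumptions of \citet{hanada}, and Assumption~\ref{as:margin} fixes the label orientation with a margin. A \emph{model} consists of $P_Z$, a curve $m$, and channels satisfying both. We observe only $O\coloneqq(Z,N)$, where $N\coloneqq\sum_jA_j$. Two models are \emph{equivalent} if they have the same $P_O$.

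\begin{definition}[Vote polynomial]
We identify a signed measure $\nu$ on $\{0,\dots,K\}$ with its \emph{vote polynomial} $\sum_i\nu(i)(u-1)^i(u+1)^{K-i}$.
\end{definition}

This is a linear bijection onto the polynomials of degree at most $K$, and the total mass is the coefficient of $u^K$. Since $(u-1)^N(u+1)^{K-N}=\prod_j(u-(2A_j-1))$, the laws of $N$ given $Y=0$ and $Y=1$ are
\[
 p_0(u)\coloneqq\prod\nolimits_j\bigl(u-(2a_j-1)\bigr),\qquad
 p_1(u)\coloneqq\prod\nolimits_j\bigl(u-(2b_j-1)\bigr).
\]
The possible $p_0$ and $p_1$ are therefore exactly the monic polynomials of degree $K$ rooted in $I_0\coloneqq[-1,-\delta]$ and $I_1\coloneqq[\delta,1]$, respectively. For real $t$, put $p_t\coloneqq(1-t)p_0+tp_1$. The law of $N$ given $Z$ is $p_{m(Z)}$. Exchanging the two classes and the two votes corresponds to the reflection $u\mapsto-u$.

\begin{remark}[Rotating panels]
Suppose each example is sent to a uniformly random set of $K$ annotators from a pool of $K'$. Each class polynomial is then a multiple of the $(K'-K)$th derivative of the pool's polynomial. By Rolle's theorem it is still rooted in $I_0$ or $I_1$, so our upper bounds also cover this design.
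\end{remark}

\section{Identification}\label{sec:id}

Two score groups with different class proportions reveal the line $\{p_t:t\in\R\}$. They also reveal the Wronskian $W\coloneqq p_0'p_1-p_0p_1'$ up to a factor, because $p_s'p_t-p_sp_t'=(t-s)W$. Its roots turn real-rootedness into a system of linear inequalities.

\begin{theorem}[Sharp identified set]\label{thm:id}
For $y\in\{0,1\}$, the polynomial $W$ has exactly $K-1$ roots $c_{y,1}\le\dots\le c_{y,K-1}$ in $I_y$. Let $c_{y,0}<c_{y,K}$ be the endpoints of $I_y$. Then
\[
 S_y\coloneqq\{t\in\R:(-1)^{K-i}p_t(c_{y,i})\ge0\text{ for }i=0,\dots,K\}
\]
is a compact interval containing $y$, and $S_0$ lies to the left of $S_1$. If the score is informative, the calibration curves of the equivalent models are exactly
\begin{equation}
 m_{s,t}\coloneqq\frac{m-s}{t-s},\qquad s\in S_0,\quad t\in S_1,\quad s\le m(Z)\le t\ \text{ almost surely}.\label{eq:set}
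\end{equation}
\end{theorem}

\begin{corollary}[When counts identify calibration]\label{cor:id}
Let the score be informative. If $a_1,\dots,a_K$ are distinct and lie in $(0,\eta)$, then $m$ and $\mu$ are not identified, and a calibrated predictor cannot be distinguished from some miscalibrated one. If three of the $a_j$ coincide and three of the $b_j$ coincide, then $m$ is identified.
\end{corollary}

Appendix~\ref{app:id} proves both statements. The second case of the corollary does not require the analyst to know that the probabilities coincide.

\section{Worst-Case Calibration Error}\label{sec:worst}

\begin{definition}[Irreducible error]
Let $r_K$ be the infimum of the numbers $r$ for which some functional of $P_O$ is within $r$ of $\ECE(f)$ in every model with an informative score. Define $r_K^\flt$ in the same way for flat scores.
\end{definition}

Each quantity is half the supremum of the ECE difference between two equivalent models of its kind. Set
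\[
 \theta\coloneqq\operatorname{arccosh}\frac{1+3\delta}{1-\delta}
 =2\operatorname{arcsinh}\sqrt{\frac{2\delta}{1-\delta}},
 \qquad w_K\coloneqq\frac{2}{1+\cosh K\theta}.
\]

\subsection{Informative scores}

\begin{theorem}[Exact irreducible error]\label{thm:exact}
For every $K\ge1$ and $\eta\in(0,1/2)$,
\[
 r_K=\frac{w_K}2=\frac1{1+T_K(2/\eta-3)}.
\]
More precisely:
\begin{enumerate}
\item[(i)] The curves of two equivalent models with an informative score differ by at most $w_K$ almost surely.
\item[(ii)] For every nondegenerate $P_Z$, there are equivalent models with $\ECE(f)=0$ and $\ECE(f)=w_K(1-\E Z)$.
\item[(iii)] Over models with an informative score, the smallest worst-case value of $\ECE(g\circ f)$ for a map $g$ chosen from $P_O$ is also $r_K$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} gives the proof. In the extremal pair, every annotator has false-negative probability $\eta$, and the false-positive probabilities sit at transformed Chebyshev nodes. Table~\ref{tab:values} shows that most of the bias of majority voting can be removed without any names.

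\begin{table}[ht]
\centering\small
\caption{Worst-case population error in evaluating ECE. The majority-vote entries are $P(\operatorname{Bin}(K,\eta)>K/2)$.}
\label{tab:values}
\begin{tabular}{@{}lcccccc@{}}
\toprule
&\multicolumn{3}{c}{$\eta=0.2$}&\multicolumn{3}{c}{$\eta=0.4$}\\
\cmidrule(lr){2-4}\cmidrule(l){5-7}
$K$&1&3&5&1&3&5\\
\midrule
Majority vote&0.200&0.104&0.058&0.400&0.352&0.317\\
Optimal, $r_K$&$1/8$&$1/1352$&$1/262088$&$1/3$&$1/27$&$1/363$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What the score contributes}
Three named annotators make the score unnecessary for identification. With anonymous annotators the score matters at every panel size, because a flat score reveals only one point of the line.

\begin{theorem}[Flat scores halve the exponent]\label{thm:flat}
For every $K$, we have $r_K^\flt\ge1/(2T_{\lceil K/2\rceil}(2/\eta-3))$. For fixed $\eta$,
\[
 \lim_{K\to\infty}\frac1K\log\frac1{r_K^\flt}=\frac\theta2,
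 \qquad\text{whereas}\qquad
 \lim_{K\to\infty}\frac1K\log\frac1{r_K}=\theta.
\]
\end{theorem}

Appendix~\ref{app:flat} proves the theorem. At the population level, any informative score is thus asymptotically worth a doubling of the panel. As $\delta\to0$, we have $\theta\sim\sqrt{8\delta}$, while the exponent of majority voting is $-\frac12\log(1-\delta^2)\sim\delta^2/2$.

\section{Finite-Sample Estimation and Recalibration}\label{sec:finite}

We now observe $n$ independent copies of $O$. Fix $M\ge2$ equal-width bins $\calB=\{B_1,\dots,B_M\}$. Let $\pi_\ell\coloneqq P(Z\in B_\ell)$ and $\mu_\ell\coloneqq\E[Y\mid Z\in B_\ell]$. The target is
\[
 \ECE_\calB(f)\coloneqq\sum\nolimits_\ell\pi_\ell\bigl|\mu_\ell-\E[Z\mid Z\in B_\ell]\bigr|.
\]
Like the two-annotator analysis of \citet{hanada}, ours needs a quantitative separation.

\begin{assumption}[Separated score groups]\label{as:sep}
For a fixed $\gamma\in(0,1/4]$, some two bins have probabilities at least $\gamma$ and class proportions that differ by at least $\gamma$.
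\end{assumption}

For a signed measure on $\{0,\dots,K\}$, write $\|\nu\|\coloneqq\max_i|\nu(\{0,\dots,i\})|$. Let $n_\ell$ and $\bar Z_\ell$ be the size and mean score of the sample in bin $\ell$, and let $\wh\nu_\ell(i)$ be the fraction of all examples with $Z\in B_\ell$ and $N=i$.

\begin{definition}[Count-based estimator]\label{def:est}
Let $\calC_n$ be the set of parameters $((\pi_\ell,\mu_\ell)_\ell,p_0,p_1)$ that satisfy Assumptions~\ref{as:noise}--\ref{as:sep} and $\max_\ell\|\pi_\ell p_{\mu_\ell}-\wh\nu_\ell\|\le3/\sqrt n$. Let $\wh\mu_\ell$ be the average of the smallest and largest values of $\mu_\ell$ on $\calC_n$, or $1/2$ if $\calC_n$ is empty. Define
\[
 \wh\ECE\coloneqq\sum\nolimits_\ell\frac{n_\ell}n|\wh\mu_\ell-\bar Z_\ell|,
 \qquad \wh g(z)\coloneqq\wh\mu_\ell\quad\text{for }z\in B_\ell.
\]
\end{definition}

Let $\calR_n$ be the infimum of the numbers $\epsilon$ for which some estimator is within $\epsilon$ of $\ECE_\calB(f)$ with probability at least $0.9$ in every model satisfying Assumption~\ref{as:sep}.

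\begin{theorem}[Minimax error in annotators, margin, and sample size]\label{thm:finite}
There are $c,C>0$, depending only on $M$ and $\gamma$, such that for all $K\ge1$, $\delta\le1/2$, and $n\ge\delta^{-C}$,
\[
 c\,e^{-C\Lambda}\le\calR_n\le Ce^{-c\Lambda},
\]
where
\[
 \Lambda\coloneqq k_*\log\Bigl(1+\min\Bigl\{\sqrt{K\delta/k_*},\ 1/\delta\Bigr\}\Bigr),
 \qquad k_*\coloneqq\min\Bigl\{K,\frac{\log n}{\log(1/\delta)}\Bigr\}.
\]
The same bounds hold for the smallest value of $\ECE(\wh g\circ f)$ that a fitted map can guarantee with probability $0.9$. Definition~\ref{def:est} attains both upper bounds. For fixed $K$ and $\delta$, its errors are also at most $r_K+o(1)$ with probability $0.9$, uniformly over the models, as $n\to\infty$.
\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} prove the two directions. The number $k_*$ plays the role of the number of moments of $N$ that the sample resolves.

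\begin{remark}[Three panel sizes]
For $K\le1/\delta$, the exponent simplifies to
\[
 \Lambda\asymp\min\Bigl\{K\sqrt\delta,\ \sqrt{K\delta\log n/\log(1/\delta)}\Bigr\}.
\]
Fix a small target error and let $\delta\to0$. If $K\ll\delta^{-1/2}$, no sample size suffices. If $\delta^{-1/2}\ll K\ll\delta^{-1}$, the necessary and sufficient sample size is $(1/\delta)^{\Theta(1/(K\delta))}$. A sample size polynomial in $1/\delta$ suffices exactly when $K\gtrsim\delta^{-1}$. Majority voting needs $K\gtrsim\delta^{-2}$ at every sample size.
\end{remark}

\section{Conclusion and Limitations}

Removing annotators' names destroys the identification of calibration, but the resulting ambiguity has a closed form and is far smaller than the bias of voting. The predictor's own score doubles the rate at which it decays.

The results rely on conditional independence and on error rates that do not vary with the score. Theorem~\ref{thm:flat} determines the exponent for flat scores but not the prefactor. Theorem~\ref{thm:finite} concerns a fixed partition with two separated bins, and its constants in the exponent do not match. We do not give an efficient algorithm for optimizing over $\calC_n$, and we report no experiments.

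\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section*{Supplementary Material}
The appendices follow the order of the theorems. Throughout, $q_t\coloneqq(1-t)q_0+tq_1$ denotes the line of a second model.

\section{Identification: Statements and Proofs}\label{app:id}

\begin{lemma}[Common interlacing]\label{lem:interlace}
Let $p_0,p_1$ be monic of degree $k$ and rooted in disjoint compact intervals $I,I'$, respectively. Then $W=p_0'p_1-p_0p_1'$ has exactly $k-1$ roots $c_1\le\dots\le c_{k-1}$ in $I$. Write $I=[c_0,c_k]$. For real $t$, the following are equivalent:
\begin{enumerate}
\item[(a)] $p_t$ is rooted in $I$;
\item[(b)] the roots of $p_t$ can be listed as $\lambda_i\in[c_{i-1},c_i]$, $i=1,\dots,k$;
\item[(c)] $(-1)^{k-i}p_t(c_i)\ge0$ for $i=0,\dots,k$.
\end{enumerate}
In particular, these values of $t$ form a closed interval containing $0$.
\end{lemma}

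\begin{proof}
The function $p_0/p_1$ is smooth on $I$, has $k$ zeros there, and has derivative $W/p_1^2$. Rolle's theorem, with multiplicities, gives $k-1$ roots of $W$ that interlace those zeros. The same argument for $p_1/p_0$ gives $k-1$ roots in $I'$. Since $W$ is nonzero and has degree at most $2k-2$, it has no others.

If (a) holds, then $t\ne1$ and the pair $(p_t,p_1)$ has Wronskian $(1-t)W$. Applying the previous paragraph to this pair gives (b). Statement (b) gives (c) by counting the signs of the factors $c_i-\lambda_j$.

Under (c), choose a zero of $p_t$ in each $[c_{i-1},c_i]$. A point chosen $j$ times belongs to $j$ consecutive intervals, so it is a root of $W$ of multiplicity at least $j-1$. Because $(p_t/p_1)'=(1-t)W/p_1^2$, it is a root of $p_t$ of multiplicity at least $j$. This accounts for $k$ roots and proves (a). Finally, the inequalities in (c) are affine in $t$.
\end{proof}

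\begin{proof}[Proof of Theorem~\ref{thm:id}]
Apply Lemma~\ref{lem:interlace} twice, exchanging the roles of $p_0$ and $p_1$. It shows that $S_y$ is the closed interval of $t$ for which $p_t$ is rooted in $I_y$. The sum of the roots of $p_t$ is a strictly increasing affine function of $t$. Hence both intervals are bounded, and $S_0$ lies to the left of $S_1$.

An equivalent model $(q_0,q_1,\wt m)$ satisfies $q_{\wt m(Z)}=p_{m(Z)}$ almost surely. Since $m(Z)$ is not constant, the two lines share two points and coincide. Thus $q_0=p_s$ and $q_1=p_t$ with $s\in S_0$ and $t\in S_1$, and $m=s+(t-s)\wt m$. The requirement $0\le\wt m\le1$ is the last condition in Eq.~\eqref{eq:set}. Conversely, for any $(s,t)$ in Eq.~\eqref{eq:set}, the triple $(p_s,p_t,m_{s,t})$ defines a model with the same $P_O$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
In the first case, $p_0$ has simple roots in the interior of $I_0$. They remain there under small real perturbations, so $S_0$ contains some $s<0$. The curve $m_{s,1}$ exceeds $m$ wherever $m<1$, which changes $\mu$ and makes a zero ECE positive.

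If $x$ is a triple root of $p_0$, interlacing gives $c_{0,i}=c_{0,i+1}=x$ for some $i$. The two corresponding inequalities force $0=p_t(x)=tp_1(x)$, so $S_0=\{0\}$. In the same way $S_1=\{1\}$.
\end{proof}

\section{Worst-Case Error: Statements and Proofs}

Let $J$ be the conformal map from $\overline\C\setminus[-1,1]$ onto the unit disc that inverts $\zeta\mapsto(\zeta+\zeta^{-1})/2$. For a nondegenerate compact interval $I$, let $\xi_I$ be the increasing affine map from $I$ onto $[-1,1]$. The Green function $G_I(u)\coloneqq-\log|J(\xi_I(u))|$, extended by zero on $I$, is continuous on $\C$ and harmonic off $I$. To the right of $I$ it equals $\operatorname{arccosh}\xi_I(u)$. In particular, $G_{I_0}(\delta)=\theta$.

\subsection{Informative scores}\label{app:exact}

\begin{lemma}[Largest hidden weight]\label{lem:weight}
Let $p_0,p_1$ be monic of degree $k$, with $p_0$ rooted in $I$ and $p_1$ rooted in $[y,\infty)$ for some $y>\max I$. If $w>0$ and $p_w$ is rooted in $I$, then
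\[
 w\le\frac2{1+\cosh(kG_I(y))}.
\]
\end{lemma}

\begin{proof}
Comparing sums of roots gives $w<1$. Consider the rational function
\[
 \psi\coloneqq1+\frac{2(1-w)}w\,\frac{p_0}{p_1},\qquad\psi(\infty)=\frac{2-w}w>1.
\]
If $\psi(u)\in[-1,1]$, then $p_0(u)/p_1(u)=-t/(1-t)$ for some $t\in[0,w]$, so $p_t(u)=0$. By Lemma~\ref{lem:interlace}, this forces $u\in I$. Hence $J\circ\psi$ maps $\overline\C\setminus I$ analytically into the unit disc. It vanishes at the roots $y_1,\dots,y_k$ of $p_1$, with their multiplicities.

Use $J\circ\xi_I$ to identify $\overline\C\setminus I$ with the disc. This sends $\infty$ to $0$ and $y_j$ to $e^{-G_I(y_j)}$. By Jensen's formula, an analytic function bounded by one has modulus at $0$ at most the product of the moduli of its zeros. Therefore
\[
 J\bigl((2-w)/w\bigr)\le\prod\nolimits_je^{-G_I(y_j)}\le e^{-kG_I(y)}.
\]
Equivalently, $(2-w)/w\ge\cosh(kG_I(y))$.
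\end{proof}

\paragraph{Extremal polynomials.}
Write $\xi=\xi_{I_0}$. For $y>0$, define
\begin{equation}
 F_{k,y}(u)\coloneqq(u-y)^k\,T_k\Bigl(\frac{\xi(y)\xi(u)-1}{\xi(u)-\xi(y)}\Bigr).\label{eq:extremal}
\end{equation}
The M\"obius map inside $T_k$ sends $I_0$ onto $[-1,1]$, $y$ to $\infty$, and $\infty$ to $\xi(y)>1$. Thus $F_{k,y}$ is a polynomial of degree $k$ with leading coefficient $T_k(\xi(y))$. At $k+1$ points of $I_0$ it takes the values $\pm|u-y|^k$ with alternating signs. Since $T_k\pm1$ are rooted in $[-1,1]$, both polynomials $F_{k,y}\pm(u-y)^k$ are rooted in $I_0$.

Now take $y=\delta$ and divide $F_{k,\delta}\mp(u-\delta)^k$ by $\cosh(k\theta)\mp1$. This gives monic polynomials $p,q$ of degree $k$, rooted in $I_0$, with
\begin{equation}
 q=(1-w_k)p+w_k(u-\delta)^k.\label{eq:pair}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) By Theorem~\ref{thm:id}, the second model has $q_0=p_s$, $q_1=p_t$, and curve $m_{s,t}$. The difference $m-m_{s,t}$ is an affine function of $m\in[\max(0,s),\min(1,t)]$, so it suffices to bound it at the endpoints.

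Consider the left endpoint. If $s\ge0$, the difference is $s$, and $q_0=(1-s)p_0+sp_1$. If $s<0$, its modulus is $w=-s/(t-s)$, and $p_0=(1-w)q_0+wq_1$. In both cases Lemma~\ref{lem:weight}, with $I=I_0$ and $y=\delta$, bounds it by $w_K$. Reflection handles the right endpoint.

(ii) Take $p,q$ from Eq.~\eqref{eq:pair} with $k=K$, and use $(u-\delta)^K$ for class one in both models. Give the first model the class-zero polynomial $q$ and the curve $z$. Give the second the class-zero polynomial $p$ and the curve $w_K+(1-w_K)z$. The models are equivalent by Eq.~\eqref{eq:pair}, and their ECEs are as stated.

Part (i) gives $r_K\le w_K/2$, and part (ii) with $\E Z\to0$ gives equality. Also $\cosh\theta=2/\eta-3$.

(iii) The pairs $(s,t)$ in Eq.~\eqref{eq:set} form a compact rectangle, on which $m_{s,t}$ is nonincreasing in each argument. Thus the identified set has a smallest and a largest curve. Their average depends only on $P_O$ and, by (i), is within $w_K/2$ of $m$. Eq.~\eqref{eq:recal} gives the upper bound. The values of $\mu$ in (ii) differ by $w_K(1-\E Z)$, so Eq.~\eqref{eq:recal} also gives the lower bound.
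\end{proof}

\subsection{Flat scores}\label{app:flat}

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Along a sequence $K\to\infty$, let $\phi_K$ be a nonnegative multiple of a ratio of two monic polynomials of degree $K$, both rooted in a fixed compact interval $I$. Suppose $|1-\phi_K|=O(e^{-cK})$, with $c>0$, on a fixed closed disc disjoint from $I$. Then $\phi_K\to1$ uniformly on compact subsets of $\C\setminus I$.
\end{lemma}

\begin{proof}
For large $K$, the function $\phi_K$ has no zeros or poles on the simply connected domain $\overline\C\setminus I$. Choose its logarithm $L_K$ to be $O(e^{-cK})$ on the disc $D_0$. Given a compact set $S$, take a connected open $U\supset S\cup D_0$ with compact closure in $\C\setminus I$. Since $L_K'=O(K)$ on compact subsets of $\C\setminus I$, we have $L_K=O(K)$ on $U$. The two-constants theorem \citep{ransford} provides $\lambda\in(0,1)$, depending only on these sets, such that
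\[
 \sup\nolimits_S|L_K|\le\bigl(\sup\nolimits_{D_0}|L_K|\bigr)^\lambda\bigl(\sup\nolimits_U|L_K|\bigr)^{1-\lambda}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
For a flat score, $\ECE(f)=\E|\mu-Z|$ is $1$-Lipschitz in $\mu$, and it equals $\mu$ when $Z=0$. Hence $2r_K^\flt$ is the supremum of $\wt\mu-\mu$ over pairs of models with $p_\mu=q_{\wt\mu}$. The limit for $r_K$ follows from Theorem~\ref{thm:exact}.

\emph{Lower bound.} Let $K=2k$, and multiply Eq.~\eqref{eq:pair} by $(u+\delta)^k$. This gives $p_0,q_0$ rooted in $I_0$ with $p_0-(1-w_k)q_0=w_k(u^2-\delta^2)^k$. Reflection gives $p_1,q_1$ rooted in $I_1$ with $q_1-(1-w_k)p_1=w_k(u^2-\delta^2)^k$. Therefore
\[
 p_0+(1-w_k)p_1=(1-w_k)q_0+q_1.
\]
Dividing by $2-w_k$ yields $\wt\mu-\mu=w_k/(2-w_k)=1/\cosh k\theta$. For $K=2k-1$, differentiate the identity and divide by $2k$. The roots stay in their intervals by Rolle's theorem.

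\emph{Upper bound.} Write $G_y=G_{I_y}$. The function $G_0+G_1$ is at least $\theta$ on $I_0\cup I_1$, is harmonic elsewhere, and tends to infinity at infinity. By the minimum principle,
\begin{equation}
 G_0+G_1\ge\theta\quad\text{on }\C.\label{eq:green}
\end{equation}
For $\rho>0$, parametrize the ellipse $\{G_y=\rho\}$ by $\xi_{I_y}(u)=\cosh(\rho+\mathrm i\alpha)$, with $\alpha$ uniform on $[0,2\pi]$. The factorization $\cosh v-\cosh v_0=\frac12e^v(1-e^{v_0-v})(1-e^{-v_0-v})$ shows that, for every $z\in\C$,
\begin{equation}
 \text{the mean of }\log|u-z|\text{ is }\max\{G_y(z),\rho\}+\log\tfrac{1-\delta}4.\label{eq:mean}
\end{equation}

Suppose the bound fails. Then, for some $\rho>0$ and infinitely many $K$, there are pairs with $\Delta\coloneqq\wt\mu-\mu\ge e^{-K\theta/2+2K\rho}$. Reflecting and exchanging the two models if necessary, assume $\mu\le1/2$. The polynomial
\[
 D\coloneqq(1-\mu)p_0-(1-\wt\mu)q_0=\wt\mu q_1-\mu p_1
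\]
has leading coefficient $\Delta$ and complex roots $z_1,\dots,z_K$. We show that it is small relative to both $p_0$ and $q_1$.

On the disc $|u-2|\le1$, the second expression for $D$ gives
\[
 \frac{|D|}{(1-\mu)|p_0|}\le4\Bigl|\frac{u-\delta}{u+\delta}\Bigr|^K.
\]
Apply Lemma~\ref{lem:prop} to $(1-\wt\mu)q_0/((1-\mu)p_0)$. On each compact subset of $\C\setminus I_0$, we eventually have $|D|\le|p_0|$.

By Eq.~\eqref{eq:mean}, the mean of $\log|p_0/q_1|$ on $\{G_0=\theta/4\}$ is at most $-3K\theta/4$. Choose a point of this ellipse where that bound holds, and pass to a subsequence along which these points converge. The ellipse avoids $I_0\cup I_1$, so $K^{-1}\log|p_0/q_1|$ is uniformly Lipschitz near it. Hence $|p_0/q_1|\le e^{-5K\theta/8}$ on a fixed small disc for large $K$. Since $\wt\mu\ge\Delta\ge e^{-K\theta/2}$, we obtain $|D|/|\wt\mu q_1|\le e^{-K\theta/8}$ there. Now apply Lemma~\ref{lem:prop} to $\mu p_1/(\wt\mu q_1)$. On each compact subset of $\C\setminus I_1$, we eventually have $|D|\le|q_1|$.

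Average $\log|D/p_0|\le0$ over $\{G_0=\rho\}$ and $\log|D/q_1|\le0$ over $\{G_1=\rho\}$. Eq.~\eqref{eq:mean} gives
\[
 \log\Delta+\sum\nolimits_iG_y(z_i)\le K\rho,\qquad y\in\{0,1\}.
\]
Adding these and using Eq.~\eqref{eq:green} yields $\log\Delta\le-K\theta/2+K\rho$, a contradiction.
\end{proof}

\section{Finite-Sample Upper Bound}\label{app:upper}

Lemma~\ref{lem:weight} needs an exact linear relation, and sampling error can make repeated roots complex. We therefore apply a linear map that uses only $k$ moments of $N$, confines the roots to a short interval, and keeps them apart. From now on, $\delta\le1/2$, $\tau\coloneqq K\delta$, and $\kappa\coloneqq\log n/\log(1/\delta)$.

\subsection{Root gaps and root locations}
The next lemma collects Riesz's gap argument and the barrier step of \citet{bss}. We include the proof in the form we need.

\begin{lemma}[One differential step]\label{lem:step}
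Let $F$ be monic with real roots $\lambda_1<\dots<\lambda_k$ whose gaps are at least $d>0$. Let $\wt F\coloneqq F-zF'$ for a real $z\ne0$.
\begin{enumerate}
\item[(a)] The roots of $\wt F$ are real, with gaps at least $d$.
\item[(b)] Suppose $u>\lambda_k$, $F'(u)/F(u)\le\varphi$, and $z\varphi<1$. Put $s\coloneqq z/(1-z\varphi)$. Then $u+s$ exceeds all roots of $\wt F$, and $\wt F'(u+s)/\wt F(u+s)\le\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(x)\coloneqq F'(x)/F(x)=\sum_j(x-\lambda_j)^{-1}$, so that $\wt F=F(1-z\Phi)$.

(a) The equation $\Phi=1/z$ has one solution in each gap and one outside $[\lambda_1,\lambda_k]$. Consecutive solutions $x<x'$ are separated by exactly one root of $F$, and
\[
 0=\Phi(x')-\Phi(x)=\frac1{x'-\lambda_1}+\frac1{\lambda_k-x}
 +\sum_{j<k}\Bigl(\frac1{x'-\lambda_{j+1}}-\frac1{x-\lambda_j}\Bigr).
\]
The two denominators in each bracket have the same sign. If $x'-x<d$, every term on the right is positive, which is impossible.

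(b) By monotonicity we may decrease $u$ until $\Phi(u)=\varphi$. Since $1+s\varphi=(1-z\varphi)^{-1}>0$, we have $s>-1/\varphi\ge\lambda_k-u$. Also $1-z\Phi>0$ on $[u+s,\infty)$, for either sign of $z$. Hence $u+s$ exceeds the roots of $\wt F$.

Put $\alpha_j=(u-\lambda_j)^{-1}$, $\beta_j=(u+s-\lambda_j)^{-1}$, and $A=\sum_j\alpha_j\beta_j$. Then $\alpha_j-\beta_j=s\alpha_j\beta_j$ and $\Phi(u+s)=\varphi-sA$. Using $1/z=1/s+\varphi$, we find
\[
 \varphi-\frac{\wt F'(u+s)}{\wt F(u+s)}
 =sA-\frac{s\sum_j\beta_j^2}{1+s^2A}
 =\frac{s^2\bigl(\sum_j\alpha_j\beta_j^2+sA^2\bigr)}{1+s^2A}.
\]
Cauchy--Schwarz gives $\sum_j\alpha_j\beta_j^2\ge A^2/\varphi$, and $1/\varphi+s>0$. Thus the right side is nonnegative.
\end{proof}

Fix an integer $2\le k\le K/4$ and put $h\coloneqq\tau\delta/8$. Let $R$ be the monic polynomial with $k$ roots placed symmetrically about zero at spacing $2h/k$. It is rooted in $[-h,h]$. Define the linear map
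\[
 \calJ\Bigl(\sum\nolimits_ic_iu^{K-i}\Bigr)\coloneqq\sum\nolimits_ic_iR^{(i)},
 \qquad\text{so that}\qquad
 \calJ\prod\nolimits_j(u-x_j)=\prod\nolimits_j(1-x_j\partial)R.
\]
It takes monic polynomials of degree $K$ to monic polynomials of degree $k$.

\begin{lemma}[Roots after reduction]\label{lem:reduce}
Let $p$ be monic of degree $K$ and rooted in $I_1$. There are $b,B$ with
\begin{equation}
 \tau/8\le b<B\le\tfrac94K+2h,\qquad\sqrt B-\sqrt b\le2\sqrt k+\delta\sqrt\tau,\label{eq:interval}
\end{equation}
such that $\calJ p$ is rooted in $[b+h,B-h]$, with gaps at least $2h/k$. The reflected statement holds if $p$ is rooted in $I_0$.
\end{lemma}

\begin{proof}
Let $x_j\in[\delta,1]$ be the roots of $p$, and put $\sigma=\sum_jx_j\in[\tau,K]$. Lemma~\ref{lem:step}(a) gives real roots and the gap bound. We have $R'/R\le\varphi$ at $h+k/\varphi$. Starting there, apply Lemma~\ref{lem:step}(b) with $z=x_1,\dots,x_K$. For $0<\varphi<1$, every root $\lambda$ of $\calJ p$ satisfies
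\[
 \lambda\le h+k/\varphi+\sigma/(1-\varphi).
\]
The choice $\varphi=\sqrt k/(\sqrt\sigma+\sqrt k)$ gives $\lambda\le h+B_0$, where $B_0=(\sqrt\sigma+\sqrt k)^2\le9K/4$.

Next apply the same lemma with $z=-x_1,\dots,-x_K$, and reflect. For every $\varphi>0$,
\[
 \lambda\ge-h-k/\varphi+\sum\nolimits_j\frac{x_j}{1+x_j\varphi}.
\]
With $\varphi=1/\delta$, this gives $\lambda+h\ge\tau/2-k\delta\ge\tau/4$. If $\sigma>k$, bounding the sum below by $\sigma/(1+\varphi)$ and taking $\varphi=\sqrt k/(\sqrt\sigma-\sqrt k)$ gives $\lambda+h\ge(\sqrt\sigma-\sqrt k)^2$. Hence $\lambda\ge b_0-h$, where $b_0=\max\{\tau/4,(\sqrt\sigma-\sqrt k)_+^2\}$, and $\sqrt{B_0}-\sqrt{b_0}\le2\sqrt k$.

Take $b=b_0-2h\ge\tau/8$ and $B=B_0+2h$. The difference of square roots increases by at most $2h/\sqrt{\tau/8}\le\delta\sqrt\tau$.
\end{proof}

\subsection{Stability}

\begin{lemma}[Hidden weight under perturbation]\label{lem:stable}
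Let $p_0,q_0,p_1$ be monic of degree $K$, with $p_0,q_0$ rooted in $I_0$ and $p_1$ rooted in $I_1$. Let $2\le k\le K/4$ be an integer. If $w>0$ and $\|q_0-p_w\|\le\delta^{11k}$, then
\[
 w\le4\Bigl(1+\tfrac19\min\bigl\{\sqrt{\tau/k},\,1/\delta\bigr\}\Bigr)^{-k}.
\]
\end{lemma}

\begin{proof}
\emph{Restoring an exact relation.} Take $k+1$ test points: the midpoints between consecutive roots of $\calJ q_0$, and the two points at distance $h/k$ beyond its extreme roots. They lie in the interval $[-B,-b]$ that Lemma~\ref{lem:reduce} assigns to $q_0$, and $\calJ q_0$ alternates in sign on them. The $j$th root on either side of a test point is at distance at least $jh/k$. At a test point $x$ with $i$ roots to its left, therefore,
\begin{equation}
 |\calJ q_0(x)|\ge(h/k)^k\,i!\,(k-i)!\ge\Bigl(\frac h{2e}\Bigr)^k=\Bigl(\frac{K\delta^2}{16e}\Bigr)^k.\label{eq:large}
\end{equation}

The image under $\calJ$ of the point mass at $i$ is $V_i=(1-\partial)^i(1+\partial)^{K-i}R$, and
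\[
 V_i-V_{i+1}=2(1-\partial)^i(1+\partial)^{K-i-1}R'.
\]
At each test point, $K+|x|+h\le4K$, so
\[
 |V_i(x)-V_{i+1}(x)|\le2\sum\nolimits_j\frac{K^j}{j!}|R^{(j+1)}(x)|
 \le2k(K+|x|+h)^{k-1}\le2k(4K)^{k-1}.
\]
The signed measure $q_0-p_w$ has mass zero. Summation by parts gives
\[
 |\calJ q_0(x)-\calJ p_w(x)|\le2kK(4K)^{k-1}\delta^{11k}\le(8K\delta^{11})^k.
\]
This is strictly below the right side of Eq.~\eqref{eq:large}, because $128e<2^9\le\delta^{-9}$. Hence $\calJ p_w$ also alternates in sign, and it is rooted in the interval assigned to $q_0$.

\emph{Applying the exact bound.} We have $\calJ p_w=(1-w)\calJ p_0+w\calJ p_1$, where $\calJ p_0$ and $\calJ p_w$ have negative roots and $\calJ p_1$ has positive roots. Since $k\ge2$, Lemma~\ref{lem:interlace}(b) gives a point that lies between the two smallest roots of both $\calJ p_0$ and $\calJ p_w$. The intervals assigned to $p_0$ and $q_0$ therefore intersect. By Eq.~\eqref{eq:interval}, their union $I=[-B_1,-b_1]$ satisfies $b_1\ge\tau/8$ and $\sqrt{B_1}-\sqrt{b_1}\le4\sqrt k+2\delta\sqrt\tau$. Consequently,
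\[
 e^{G_I(0)}=1+\frac{2\sqrt{b_1}}{\sqrt{B_1}-\sqrt{b_1}}
 \ge1+\tfrac19\min\bigl\{\sqrt{\tau/k},\,1/\delta\bigr\}.
\]
Lemma~\ref{lem:weight} with $y=0$ gives $w\le4e^{-kG_I(0)}$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:finite}}

\emph{Sampling error.} The Dvoretzky--Kiefer--Wolfowitz inequality states that an empirical distribution function has uniform error greater than $x$ with probability at most $2e^{-2nx^2}$ \citep{massart}. Order the pairs (bin, count) lexicographically and take $x=1.5/\sqrt n$. The true parameter then belongs to $\calC_n$ with probability at least $0.97$. By Chebyshev's inequality, with probability at least $0.95$,
\[
 |\wh\ECE-\ECE_\calB(f)|\le\sum\nolimits_\ell\pi_\ell|\wh\mu_\ell-\mu_\ell|+C/\sqrt n.
\]
The same sum bounds $\ECE(\wh g\circ f)$. We bound it on the first event.

\emph{Comparing two lines.} Let $((\wt\pi_\ell,\wt\mu_\ell)_\ell,q_0,q_1)$ be any element of $\calC_n$, and put $\varepsilon=6/\sqrt n$. Then $\|\pi_\ell p_{\mu_\ell}-\wt\pi_\ell q_{\wt\mu_\ell}\|\le\varepsilon$. In particular $|\pi_\ell-\wt\pi_\ell|\le\varepsilon$, and so
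\begin{equation}
 \max(\pi_\ell,\wt\pi_\ell)\,\|p_{\mu_\ell}-q_{\wt\mu_\ell}\|\le2\varepsilon.\label{eq:bins}
\end{equation}
The candidate has two separated bins. Each of $q_0,q_1$ is an affine combination of their two polynomials, with coefficients of modulus at most $1/\gamma$. Forming the same combinations of the true polynomials gives real $s,t$ with
\[
 |s|,\,|1-t|\le2/\gamma,\qquad\|q_0-p_s\|,\ \|q_1-p_t\|\le4\varepsilon/\gamma^2.
\]
The means of $N$ in the two classes differ by at least $K\delta$, so $\|p_1-p_0\|\ge\delta$. Comparing $q_{\wt\mu_\ell}$ with $p_{s+(t-s)\wt\mu_\ell}$ in Eq.~\eqref{eq:bins} now yields
\begin{equation}
 \pi_\ell|\mu_\ell-\wt\mu_\ell|\le\pi_\ell\max(|s|,|1-t|)+C\varepsilon/\delta.\label{eq:compare}
\end{equation}

\emph{Bounding the endpoints.} If $K<8$, then $\Lambda\le K<8$ and the bound $Ce^{-c\Lambda}$ is trivial. Otherwise take $k=\lfloor\min(K/4,\kappa/44)\rfloor$. For $n\ge\delta^{-C}$ with $C$ large, we have $k\ge2$, $k_*/88\le k\le k_*$, and $4\varepsilon/\gamma^2\le n^{-1/4}\le\delta^{11k}$. Since $\log(1+x/9)\ge\frac19\log(1+x)$, the bound in Lemma~\ref{lem:stable} is at most $4e^{-\Lambda/792}$.

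If $s>0$, that lemma bounds $s$ directly. If $s<0$, put $w=|s|/(1+|s|)$. Then $p_0-((1-w)q_0+wp_1)=(1-w)(p_s-q_0)$. The lemma, with $p_0$ and $q_0$ exchanged, bounds $w$, and $|s|\le(1+2/\gamma)w$. Reflection preserves $\|\cdot\|$ on measures of mass zero, so $|1-t|$ obeys the same bound.

Finally, $\Lambda\le\kappa\log(1+1/\delta)\le2\log n$, so $\varepsilon/\delta\le6n^{-1/4}\le6e^{-\Lambda/8}$. Eq.~\eqref{eq:compare} holds for every element of $\calC_n$, so the resulting bound also holds for $\wh\mu_\ell$. Summing over the bins gives $Ce^{-c\Lambda}$.

\emph{The limit $n\to\infty$.} For fixed $K$ and $\delta$, the parameter set is compact and the observed law is continuous on it. Any sequence of pairs of parameters whose laws approach each other thus has a subsequence converging to an equivalent pair. Theorem~\ref{thm:exact}(i) applies to that pair, with the bin in place of the score. Hence, uniformly on the event that $\calC_n$ contains the truth,
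\[
 \pi_\ell\bigl(\max\nolimits_{\calC_n}\wt\mu_\ell-\min\nolimits_{\calC_n}\wt\mu_\ell\bigr)\le\pi_\ell w_K+o(1).
\]
Taking midpoints and summing gives $r_K+o(1)$.\qed

\section{Finite-Sample Lower Bound}\label{app:lower}

Write $\|\nu\|_1\coloneqq\sum_i|\nu(i)|$. All constants in this appendix are absolute. The construction lets $k$ annotators match $k$ moments and places all the others at the margin.

\begin{lemma}[Nearly equivalent panels]\label{lem:near}
There is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $k$ is an integer with $k<K\le k\delta^{-3/2}$, there are monic polynomials $p_0,q_0$ of degree $K$ rooted in $I_0$, and a weight $w$, such that, with $p_1=(u-\delta)^K$,
\[
 \|q_0-p_w\|_1\le\delta^{k/8},\qquad
 \tfrac12\bigl(1+\sqrt{\tau/k}\bigr)^{-Ck}\le w\le\tfrac23.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Expand $(1-\delta v)^K(1+\delta v)^{k-K}=\sum_{i\ge0}h_iv^i$, and define the monic polynomial $H(u)\coloneqq\sum_{i=0}^kh_iu^{k-i}$. The coefficients are dominated by those of $(1-\delta v)^{-2K}$, so $|h_i|\le(3\tau)^i/i!$ for $i\le k$. Put $y=3e\tau/k$. Since $k!/(k-i)!\ge(k/e)^i$, we have $|h_i|\le\binom kiy^i$. Therefore
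\[
 |H(u)|\le(|u|+y)^k=|u-y|^k\quad\text{on }I_0.
\]
By the alternation property of Eq.~\eqref{eq:extremal}, both $F_{k,y}\pm H/2$ are rooted in $I_0$. With $T=T_k(\xi_{I_0}(y))\ge1$, set
\[
 p_0=\frac{F_{k,y}-H/2}{T-1/2}(u+\delta)^{K-k},\qquad
 q_0=\frac{F_{k,y}+H/2}{T+1/2}(u+\delta)^{K-k},\qquad
 w=\frac1{T+1/2}.
\]
Because $\delta\le\tau/k$, we have $\xi_{I_0}(y)=1+2(y+\delta)/(1-\delta)\le1+C\tau/k$. Also $\operatorname{arccosh}(1+2x^2)\le2\log(1+2x)$ for $x\ge0$. Hence $\log T\le Ck\log(1+\sqrt{\tau/k})$, which gives the bounds on $w$.

\emph{Distance.} By construction,
\[
 q_0-p_w=w\bigl(H(u)(u+\delta)^{K-k}-(u-\delta)^K\bigr)\eqqcolon\sum\nolimits_id_iu^{K-i}.
\]
Here $d_i=0$ for $i\le k$, and $|d_i|\le2(4\tau)^i/i!$ for all $i$. Spread this signed measure over the vote vectors in $\{-1,1\}^K$, uniformly within each count. The integral of a product of $i$ distinct coordinates is then $(-1)^id_i/\binom Ki$. Cauchy--Schwarz and Parseval's identity give
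\[
 \|q_0-p_w\|_1^2\le\sum_{i=k+1}^K\frac{d_i^2}{\binom Ki}
 \le4\sum_{i>k}\Bigl(\frac{16e^2K\delta^2}i\Bigr)^i
 \le4\sum_{i>k}\bigl(16e^2\sqrt\delta\bigr)^i.
\]
The middle step uses $i!\ge(i/e)^i$ and $\binom Ki\ge(K/i)^i$. For small $\delta_0$, the last expression is at most $\delta^{k/4}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:finite}]
We first find admissible $p_0,q_0,p_1$ and a weight $w$ with
\begin{equation}
 \|q_0-p_w\|_1\le2n^{-2},\qquad ce^{-C\Lambda}\le w\le2/3.\label{eq:goal}
\end{equation}
Let $k=\lceil16\kappa\rceil\le17\kappa$. Note that $\Lambda\ge k_*\log(1+\sqrt\delta)$ always holds. There are three cases.
\begin{enumerate}
\item Suppose $K\le k$, so that $K\le17k_*$. Take $p_0=p$ from Eq.~\eqref{eq:pair} in degree $K$, $p_1=(u-\delta)^K$, $w=w_K/2$, and $q_0=p_w$. Lemma~\ref{lem:interlace} shows that $q_0$ is rooted in $I_0$. The distance is zero, and $\frac12e^{-K\theta}\le w\le\frac12$ with $K\theta\le4K\sqrt\delta\le C\Lambda$.
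\item Suppose $K>k$, and either $\delta>\delta_0$ or $K>k\delta^{-3/2}$. Then $k_*=\kappa$ and $\Lambda\ge c\log n$. Take any admissible $p_0,p_1$, with $q_0=p_0$ and $w=n^{-2}$.
\item In the remaining case, $k_*=\kappa$ and Lemma~\ref{lem:near} applies. It gives Eq.~\eqref{eq:goal}, because $\delta^{k/8}\le n^{-2}$ and $k\log(1+\sqrt{\tau/k})\le17\Lambda$.
\end{enumerate}

Let $Z$ be uniform on $\{0,1\}$. Compare the model with polynomials $(q_0,p_1)$ and curve $z$ against the model with polynomials $(p_0,p_1)$ and curve $w+(1-w)z$. Both satisfy Assumption~\ref{as:sep}. Their binned ECEs are $0$ and $w/2$, and their values of $\mu$ differ by $w/2$. By Eq.~\eqref{eq:goal}, their $n$-sample laws are within total variation distance $1/n$, so no test distinguishes them with probability $0.9$ under both.

An estimator with error below $w/4$ would give such a test. By Eq.~\eqref{eq:recal}, so would a fitted map $\wh g$ with $\ECE(\wh g\circ f)<w/4$, through the value $(\wh g(0)+\wh g(1))/2$. Both minimax errors are therefore at least $w/4\ge ce^{-C\Lambda}$.
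\end{proof}

\end{document}
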